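# Matching polynomial-time and low-degree exponents for community and change-point recovery in weak-signal networks with dependent edges

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dependence among edges can reveal communities that marginal edge probabilities do not. We ask how much of this information can be extracted efficiently. We observe $n^\alpha$ snapshots of a network on $n$ nodes, independent given the memberships, with a fixed number of membership types and one change-point. Dependence within a snapshot is given by an arbitrary fixed, bounded Aldous–Hoover kernel, at signal-to-noise ratio $n^{-\beta}$ per edge with $\beta>1$. For every such model and every pair of types, we give a formula for a critical exponent $\beta^\star$. For $\beta<\beta^\star$, a polynomial-time algorithm separates the two types exactly. For $\beta>\beta^\star$, polynomials of degree $n^c$ cannot tell them apart, for some $c>0$. We also find the exponent of the change-point error, with polynomial-time and low-degree bounds that match for all but countably many $\beta$. The proofs rest on a duality between subgraph counts and a system of inequalities on the Bahadur coefficients. Examples show that correlations of any order can decide the threshold, and that two sources of dependence can be polynomially more useful together than apart.

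**Key words and phrases:** Bahadur representation, Change-point detection, Community detection, Dependent edges, Low-degree polynomials.

## 1. Introduction

The edges of a network are seldom independent. A community may become more or less active as a whole, and a single node may do the same. When a network is observed repeatedly, these fluctuations carry information about the memberships and about the time at which they change.

Most theory for network change-points assumes conditionally independent edges (Bhattacharjee et al., 2020; Wang et al., 2021). Yuan and Qu (2021) brought dependence into community detection by truncating the expansion of Bahadur (1961). Li, Yuan, Zhang and Qu (hereafter LYZQ) extended this to the joint estimation of memberships and a change-point. They keep pairwise correlations, on the grounds that higher orders are costly and add little. This leaves a basic question: which features of edge dependence can an efficient method use, and how weak may they be?

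Answers are known for particular multilayer block models. Lei and Lin (2023) cluster a debiased sum of squared adjacency matrices. Lei et al. (2024) give low-degree evidence that this is nearly optimal for two equal communities whose contrast changes sign at random. Gong et al. (2026) and Li (2026) study sharp thresholds in models with a bounded or subpolynomial number of layers. In other settings, particular subgraph counts are optimal among constant-degree polynomials (Yu et al., 2024; Montanari and Wein, 2025; Bangachev and Bresler, 2025). To our knowledge, no published result gives the threshold for a general law of dependent edges.

We determine its exponent for every model of Aldous–Hoover form in the weak-signal regime. This class includes community random effects, node random effects, latent positions redrawn at each time, and all their combinations. The contributions are as follows. First, we identify which membership types can be separated, with a polynomial-time upper bound and a matching low-degree lower bound. Second, we do the same for the error of the change-point. Third, we prove a duality theorem that makes these exponents calculable by hand. The exponent of Lei et al. (2024) is one special case.

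Several tools come from earlier work. The lower bounds start from the cumulant inequality of Schramm and Wein (2022). The estimators are related to the self-avoiding walks of Hopkins and Steurer (2017) and Ding et al. (2020), and their analysis uses a density condition like that of Bollobás (1981). Our inequalities resemble state evolution started from overlap $n^{-1/2}$, the scale suggested by Bandeira et al. (2022). Recovery in stages also appears in the leap decomposition of Damian et al. (2025).

Section 2 gives the model and the estimator, and Section 3 states the theorems. Section 4 works out examples, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2. Methodology

### 2.1 Formulation

Nodes have independent types $z_1,\dots,z_n\in[K]$ with law $\pi$, where every $\pi_a>0$. A type records the memberships both before and after the change-point $\tau$.

Snapshot $t\le T$ has a global effect $\omega_t$ in a standard Borel space, with law $\lambda_1$ for $t\le\tau$ and $\lambda_2$ for $t>\tau$. The effect may include the segment number, so the kernel below may use different memberships in the two segments. The snapshot also has uniform node effects $U_i^t\in[0,1]$. All these variables are independent. Given them, the edges are independent, with

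$$Y^t_{ij}\sim \mathrm{Bern}\big(p+\sqrt{\rho p}\,W^t_{ij}\big),\qquad W^t_{ij}=W\big(\omega_t,(z_i,U_i^t),(z_j,U_j^t)\big). \tag{2.1}$$

The measurable kernel $W$ is symmetric in its two node arguments and satisfies $|W|\le1$. It is otherwise arbitrary.

This is the form given by Aldous (1981) and Hoover (1979) for infinite networks whose nodes are exchangeable within types. If each pair in such a network is kept with probability $\varepsilon$ and otherwise replaced by a fair coin, we obtain (2.1) with $p=1/2$ and $\rho=\varepsilon^2/2$. Sparse multilayer models correspond to $p\asymp\rho$.

Put $X^t_{ij}=(Y^t_{ij}-p)/\sqrt{\rho p}$. Throughout, $F$ denotes a connected simple graph with $e(F)\ge1$ edges. Define

$$t_F\big(\omega,(a_v)_{v\in F}\big)=E\prod_{vw\in F}W\big(\omega,(a_v,U_v),(a_w,U_w)\big),$$

where the expectation is over the node effects. Products of these functions, integrated against $\lambda_s$, are the rescaled Bahadur coefficients of segment $s$, centered at $p$.

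### 2.2 Diagram counts and community detection

A *diagram* $\Gamma$ consists of finitely many node slots, time slots and factors. Each time slot is marked with a segment $s\in\{1,2\}$. A *factor* is a graph $F$ whose vertices are node slots, together with one time slot.

Some slots are *pinned* and the rest are *free*. One pinned node slot is the *root*, and the other pinned slots are *references*. Every slot other than the root must be used by some factor. We require that

- factors with the same time slot share no node slot;
- each factor uses at most one pinned slot.

Give the slots independent labels, drawn from $\pi$ or from $\lambda_s$. The *value* of $\Gamma$ is the conditional expectation of $\prod_F t_F$ given the pinned labels. As a function of the root label, it is a vector in $\mathbb R^K$ that depends on the reference labels. Let $V(\Gamma)$ be its *essential span*, the smallest subspace containing it almost surely. We say that $\Gamma$ *separates* types $a$ and $b$ if $f(a)\ne f(b)$ for some $f\in V(\Gamma)$.

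Let $T=\lceil n^\alpha\rceil$ and $\rho=n^{-\beta}$. Give node slots weight $1$ and time slots weight $\alpha$. For a set $S$ of factors, let $e(S)$ be its total number of edges and $\gamma(S)$ the total weight of the free slots it uses. Define

$$d(\Gamma)=\min_{S\ne\emptyset}\frac{\gamma(S)}{e(S)},\qquad \beta^\star(a,b)=\max\Big\{1,\ \sup_{\Gamma\text{ separates }a,b}d(\Gamma)\Big\}. \tag{2.2}$$

We assume that the first and last $t_0T$ snapshots lie in segments 1 and 2, respectively, and call them the *end segments*. To estimate the value of a diagram, assign distinct indices to its pinned slots. Give each free slot its own index set, containing a fixed positive fraction of the nodes or snapshots. Time indices come from the end segment with the appropriate mark. The sets are disjoint and avoid the pinned indices. The *count* is the average, over all choices of free indices, of the product of the corresponding variables $X^t_{ij}$.

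**Algorithm 1.** The inputs are the data, $p$, $\alpha$, $\beta$, $t_0$, and integers $L$ and $R$.

1. List the diagrams with at most $L$ edges and $d(\Gamma)>\beta$.
2. For each diagram and each choice of pinned indices, take the median of $R$ counts with disjoint free index sets.
3. Put nodes $i$ and $j$ together if their medians as root differ by at most $1/\log n$, for every listed diagram and every choice of references avoiding $i$ and $j$.

For fixed $L$ and $R$, the running time is polynomial in $n$. The algorithm is not given $W$, $\pi$, $\lambda_1$, $\lambda_2$ or $\tau$. The change-point is estimated from a cumulative sum of similar counts, described in Section S5.

## 3. Theoretical properties

The following assumptions are in force throughout.

**Assumption 1** (Fixed model). The objects $K,\pi,W,\lambda_1,\lambda_2$ do not depend on $n$.

**Assumption 2** (Weak signal). The exponents $\alpha>0$ and $\beta>1$ are fixed. Moreover, $p\le1/2$ and $\rho\le c_0p$ for a constant $c_0<1$.

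**Assumption 3** (Interior change-point). For a known $t_0\in(0,1/2)$, we have $t_0T\le\tau\le(1-t_0)T$.

Assumption 2 allows both dense and very sparse networks. The condition $\beta>1$ means that the signal per node in one snapshot, $n\rho$, vanishes.

To track information that is too weak for classification, define

$$\mathrm{cost}_\beta(\Gamma)=\max_S\{\beta e(S)-\gamma(S)\},$$

where $S=\emptyset$ is allowed. We set the cost to $\infty$ unless $\beta e(S)<\gamma(S)$ for every nonempty $S$ that does not use the root. For $f\in\mathbb R^K$, let

$$h_\beta(f)=\min\Big\{\tfrac12,\ \inf\Big\{c: f\in\sum_{\mathrm{cost}_\beta(\Gamma)\le c}V(\Gamma)\Big\}\Big\}.$$

When it is below $1/2$, this is roughly the exponent of the variance with which counts estimate $f(z_i)$.

We next describe $h_\beta$ without diagrams. A *profile* is a map $h:\mathbb R^K\to[0,1/2]$ such that, for all functions $f,g$ and scalars $c,c'$,

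$$h(1)=0,\qquad h(cf+c'g)\le\max\{h(f),h(g)\},\qquad h(fg)\le h(f)+h(g).$$

Place a function $f_v\in\mathbb R^K$ on each vertex of $F$. Let $t_F[f](\omega)$ be the average of $t_F\prod_vf_v(a_v)$ over independent $a_v\sim\pi$. Its *price* is

$$\Big(\beta e(F)-\sum_v\{1-h(f_v)\}\Big)_+ .$$

A *monomial* $G$ is a formal product of such functions, possibly empty. Its price $c(G)$ is the sum of their prices.

If one vertex $\ell$ carries no function and has its type fixed at $a$, we write $t_F[f](\omega,a)$. The profile $h$ is *$\beta$-stable* if, for all $F,\ell,f,G$ and both segments $s$,

$$h\Big(\int t_F[f](\omega,\cdot)\,G(\omega)\,d\lambda_s\Big)\le\Big(\beta e(F)-\sum_{v\ne\ell}\{1-h(f_v)\}+c(G)-\alpha\Big)_+ . \tag{3.1}$$

These inequalities involve the model only through $\pi$ and its Bahadur coefficients.

**Theorem 3.1** (Duality). *The map $h_\beta$ is the pointwise largest $\beta$-stable profile. Moreover,*

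$$\beta^\star(a,b)=\inf\big\{\beta>1:\ \text{some $\beta$-stable $h$ has } f(a)=f(b)\text{ whenever }h(f)=0\big\}. \tag{3.2}$$

A diagram certifies that recovery is easy. The next theorem shows that a stable profile certifies low-degree hardness, so duality leaves no gap in the exponent. Let $\mathcal P_\beta$ be the partition of types that joins $a$ and $b$ when $\beta^\star(a,b)\le\beta$. Define $\mathcal P_{\beta-}$ in the same way with strict inequality. The two partitions coincide for all but finitely many $\beta$.

**Theorem 3.2** (Communities).

*(i) For sufficiently large constants $L$ and $R$, with probability tending to one, Algorithm 1 returns exactly the partition of the nodes induced by $\mathcal P_\beta$.*

*(ii) Let $x$ be any function of $(z_1,z_2)$ with $|x|\le1$, and let $\bar x$ be its conditional mean given the $\mathcal P_{\beta-}$-cells of the nodes. There is $c>0$ such that, for large $n$, every polynomial $Q(Y)$ of degree at most $n^c$ satisfies*

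$$E(x-Q)^2\ge E(x-\bar x)^2-n^{-c}.$$

*This holds even if the coefficients of $Q$ depend on the model, on $\tau$, and on the cells of all nodes.*

For the change-point, compute prices using $h_\beta$ and put

$$\theta(\beta)=\min\Big\{\alpha,\ \inf\Big\{c(G):\int G\,d\lambda_1\ne\int G\,d\lambda_2\Big\}\Big\}.$$

The function $\theta$ is nondecreasing, so it equals its left limit $\theta(\beta-)$ for all but countably many $\beta$.

**Theorem 3.3** (Change-point).

*(i) For every $\varepsilon>0$, a polynomial-time estimator, which may depend on the model, satisfies $P(|\hat\tau-\tau|\le n^{\theta(\beta)+\varepsilon})\to1$.*

*(ii) Let $0\le\delta<\theta(\beta-)$. Suppose that $\tau$ is uniform on two admissible locations at distance at most $n^\delta$, and let $x=\pm1$ indicate which. There is $c>0$ such that, for large $n$, every polynomial $Q(Y)$ of degree at most $n^c$ has $E(x-Q)^2\ge1-n^{-c}$.*

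**Remark 3.1.** The lower bounds are unconditional statements about polynomials. They are evidence, but not proof, of hardness for all polynomial-time algorithms.

## 4. Examples

Table 1 lists thresholds obtained from (3.2) and verified in Section S6. Except in the first row, there are two equally likely types $a=\pm1$ and no change.

In the table, $\xi$ is a random sign and $g$ is uniform on $[-1,1]$; both are global effects. The function $P_j$ is the Legendre polynomial of degree $j$. The node effects $\zeta,\zeta'\in[-1,1]$ have laws that depend on the types $a,a'$.

**Table 1: Critical exponents.**

| | Kernel $W$ | $\beta^\star-1$ |
|---|---|---|
| 1 | $\xi_q$ within community $q$ and $0$ between communities; the global effects $\xi_q$ are independent, centered and nondegenerate | $\min\{\alpha,(1+\alpha)/2\}$ |
| 2 | $\xi aa'$ | $\alpha/2$ |
| 3 | $\{g+P_{k-1}(g)aa'\}/2$, with $k\ge2$ | $\max[\alpha/2,\min\{\alpha,1+(\alpha-1)/k\}]$ |
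| 4 | $\zeta\zeta'$; centered laws whose moments first differ at an even order $k$ | $(2\alpha-k)_+/(3k)$ |
| 5 | $\zeta\zeta'$; equal nonzero means and unequal variances | $\alpha/2$ |
| 6 | The average of the kernels in rows 2 and 5 | $\min\{\alpha,\alpha/2+1/6\}$ |

Row 1 has the homogeneous within-community correlation of LYZQ, with uninformative marginals. If the partition changes at $\tau$, then $\theta(\beta)=2(\beta-2)_+$ for $\beta<\beta^\star$. Row 2 gives the exponent of Lei et al. (2024).

In row 3 with $k\ge3$, the means and pairwise correlations have the same form for every $k$, up to a constant factor. Yet for $1<\alpha<2$ the threshold depends on $k$. Thus correlations of any order can decide the threshold.

Row 6 shows why vanishing information matters. Beyond the common threshold of rows 2 and 5, the variance of a node's degree gives only a polynomially weak guess at its type. Together, these guesses carry information about the signs $\xi_t$, which in turn improves the guesses. For $\alpha\ge1/3$, the required signal falls by a factor $n^{1/6}$.

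Finally, let the memberships in row 2 change from $a^1$ to $a^2$, with $Ea^1=0$. The balanced and unbalanced switching schemes simulated by LYZQ then behave differently.

- If $Ea^2=0$, the threshold stays at $1+\alpha/2$, and $\theta=\alpha$ beyond it.
- If $Ea^2\ne0$ and $Ea^1a^2\ne0$, the threshold becomes that of row 1.

In the second case, joint estimation recovers the earlier communities at signal levels where low-degree polynomials of the earlier snapshots alone fail.

## 5. Conclusion

For weak-signal networks of Aldous–Hoover form, one system of inequalities on the Bahadur coefficients governs both community recovery and change-point localization. Diagram counts attain the resulting exponents, and low-degree polynomials cannot improve them.

The results concern exponents, not constants or the critical points themselves. The degree of the running time may grow as $\beta$ approaches $\beta^\star$. We have not determined the thresholds for estimators of unlimited running time, or treated temporal dependence or a growing number of types.

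## Supplementary Materials

Inner products on $\mathbb R^K$ are those of $L^2(\pi)$. Constants $C$ do not depend on $n$.

### S1. Proof of Theorem 3.2(i)

**Lemma 1.** *A count can be written as $\sum_SZ_S$, over sets $S$ of factors. Given the pinned labels, $Z_\emptyset$ has mean equal to the value of the diagram and variance $O(n^{-\min(1,\alpha)})$. For $S\neq\emptyset$,*

$$E(Z_S^2\mid z,\omega)\le Cn^{\beta e(S)-\gamma(S)}.$$

*Proof.* Condition on $(z,\omega)$. A factor $F$ with $v$ vertices defines an array with entries $\prod_{jk\in F}X^t_{i_ji_k}$ and means $t_F$. Two entries are independent unless they have the same time index and agree on a nonempty vertex set $J$.

Suppose that they agree exactly on $J$, and let $e(J)$ count the edges of $F$ inside $J$. Given all latent variables, $|EX^t_{ij}|\le1$ and $E(X^t_{ij})^2\le C/\rho$. The covariance is therefore $O(\rho^{-e(J)})$.

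Each entry has at most $n^{v-|J|}$ such partners. Connectedness gives $v-|J|\le e(F)-e(J)$, and $n\le\rho^{-1}$. Summing along rows shows that the covariance matrix of the array has operator norm $O(\rho^{-e(F)})$.

Different factors use disjoint sets of pairs $(t,i)$, so their arrays are conditionally independent. Write each array as its mean plus noise, and let $Z_S$ be the term with noise exactly in the factors of $S$.

The tensor product of these noise arrays has covariance norm $O(\rho^{-e(S)})$. The term $Z_S$ is a linear combination of $N\asymp n^{\gamma(S)}$ distinct coordinates of this product, with coefficients at most $1/N$ in absolute value. This proves the bound. Finally, $Z_\emptyset$ is a multisample $U$-statistic with a bounded kernel. ∎

If $d(\Gamma)>\beta$, a count has mean squared error $O(n^{-3\eta})$ for some $\eta>0$. It is therefore within $n^{-\eta}$ of the value, except with probability $O(n^{-\eta})$.

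Since no factor uses two pinned slots, the $R$ repetitions use disjoint pairs $(t,i)$. They are independent given the pinned labels, so their median fails with probability $O(n^{-R\eta/2})$. For large $R$, a union bound makes all medians accurate simultaneously.

Types in the same cell of $\mathcal P_\beta$ have almost surely equal values on every listed diagram. Their nodes are therefore put together.

For large $L$, types in different cells are separated by a listed diagram. Their values then differ by a fixed positive amount with positive probability over the references. If the diagram has references, then with probability tending to one this happens for three disjoint reference tuples. One of these avoids any two given nodes, so nodes of these types are not put together. ∎

### S2. Two lemmas on stable profiles

Fix a $\beta$-stable profile $h$. The set $\{f:h(f)=0\}$ is an algebra containing the constants. It therefore consists of the functions constant on the cells of some partition of $[K]$.

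The sublevel sets of $h$ are nested subspaces, and they are preserved by multiplication with a cell indicator. Apply Gram–Schmidt along them within each cell, starting from its indicator. This gives an orthogonal basis of $\mathbb R^K$ whose elements $\varphi$ satisfy

$$\langle\varphi,f\rangle=0\quad\text{whenever } h(f)<h(\varphi). \tag{S.1}$$

A *generator* is a function $t_F[\varphi](\omega)$ with a basis function at every vertex. Since $\beta>1$, only finitely many generators have price below any given bound. Let $y(\omega)$ be the vector of generators of price zero.

Let $\mathcal V_u$ be the span of the products of positive-price generators with total price at most $u$, including the empty product. This is a finite-dimensional space of bounded functions, and $\mathcal V_u\mathcal V_{u'}\subset\mathcal V_{u+u'}$.

The *side information* consists of the cell of each node and the vector $y(\omega_t)$ for each time. Let $\mu$ be the conditional law of $\omega$ given $y$, under $\lambda_1$, $\lambda_2$ or their average.

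**Lemma 2.** *For almost every $y$, each $t_F$ is $\mu$-almost surely a finite linear combination of elementary terms*

$$\psi(\omega)\prod_v\varphi_v(a_v).$$

*Here the $\varphi_v$ are basis functions, and $\psi\in\mathcal V_u$ is orthogonal in $L^2(\mu)$ to $\mathcal V_{u'}$ for all $u'<u$.*

*Call $\psi$ a leg of level $u$ and weight $\alpha$. Call $\varphi_v$ a leg of level $h(\varphi_v)$ and weight $1$. With $u_m$ and $\gamma_m$ denoting levels and weights, every leg $\ell$ of positive level satisfies*

$$\beta e(F)\ge u_\ell+\sum_{m\ne\ell}(\gamma_m-u_m). \tag{S.2}$$

*Proof.* Expand $t_F$ in the basis at every vertex. The coefficients are multiples of generators $g=t_F[\varphi]$. A generator of price zero is constant under $\mu$, and any other lies in $\mathcal V_{c(g)}$. Decompose $g$ orthogonally along the spaces $\mathcal V_u$, and keep the nonzero components $\psi$. Each has level $u\le c(g)$, which proves (S.2) for the time leg.

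Since $\int g\psi\,d\mu\ne0$, we have $\int gG\,d\mu\ne0$ for some product $G$ of generators with $c(G)\le u$. There are countably many pairs $(g,G)$. After discarding a null set of $y$, we may conclude that $E(gG\mid y)$ is not almost surely zero.

Polynomials in the bounded vector $y$ are dense in $L^2$. Hence $\int gGq\,d\lambda_s\ne0$ for some $s$ and some monomial $q$ of price zero.

For a vertex $\ell$, the function $k=\int t_F[\varphi](\omega,\cdot)Gq\,d\lambda_s$ thus has $\langle k,\varphi_\ell\rangle\ne0$. By (S.1), $u_\ell\le h(k)$. Now (3.1) gives (S.2). ∎

Given the side information, legs of level zero are constants. Call a collection of legs at one variable *balanced* if no level exceeds the sum of the others. If it is unbalanced, the highest leg times any subset of the others has conditional mean zero. For nodes this follows from (S.1). For times it follows from $\mathcal V_u\mathcal V_{u'}\subset\mathcal V_{u+u'}$.

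**Lemma 3.** *Consider a sequence of elementary terms with $m$ edges in total. Each is placed on one time variable and on distinct node variables. Declare some variables initial. A variable is old for a term if it is initial or is used by an earlier term. Suppose that*

*(a) the legs at every noninitial variable are balanced;*

*(b) each term has a positive-level leg at an old variable, or has both its time and one of its nodes old.*

*Then the total weight of the noninitial variables used, plus the sum of all levels at initial variables, is at most $\beta m$.*

*Proof.* We claim that each term satisfies

$$\beta e(F)\ge\sum_{j\text{ new}}(\gamma_j-u_j)+\sum_{j\text{ old}}u_j .$$

If an old leg has positive level, apply (S.2) to it, choosing the time leg if possible. Every other old leg is a node leg or a time leg of level zero. In both cases $\gamma_j-u_j\ge u_j$, and the claim follows.

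Otherwise all old levels vanish. By (b), the time is old and at most $e(F)$ nodes are new. The claim then follows from $\beta>1$.

Sum over the terms. A noninitial variable contributes its weight, minus the level of its first leg, plus the levels of its later legs. By (a), this is at least its weight. ∎

### S3. Proof of Theorem 3.1

Write $h=h_\beta$. We will attach diagrams by their roots, always giving each copy its own references. The resulting value is multilinear in the attached values. By Fubini's theorem, its essential span contains every function obtained by substituting elements of the attached spans. Sums of such elements are handled by summing over diagrams.

*Step 1: $h$ is a profile.* The diagram with no factors has value $1$ and cost zero. The rule for linear combinations holds by definition. Identifying the roots of two diagrams multiplies their values and at most adds their costs.

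*Step 2: a building block.* Fix $F,\ell,f,s$, and put

$$B=\beta e(F)-\sum_{v\ne\ell}\{1-h(f_v)\}.$$

Call a vertex *capped* if its function has $h=1/2$. Let $O$ be the set of capped vertices of $F$ other than $\ell$. We first prove two claims.

**(A)** We have $h\le(B-\alpha/2)_+$ on the essential span $R_s$ of $t_F[f](\omega,\cdot)$ under $\lambda_s$.

**(B)** Inequality (3.1) holds if $c(G)<\alpha/2$ and $G$ has no capped vertex.

Put $u=B-\alpha/2$ in case (A) and $u=B+c(G)-\alpha$ in case (B). We may assume that $w=1/2-u$ is positive.

Build a *block* around a central factor $F$, with its time slot marked $s$. At each uncapped vertex $v\ne\ell$, attach a diagram of cost at most $h(f_v)+\varepsilon$ and make the slot free.

In case (B), also put the graphs of $G$ on the time slot of $F$. Give them new free node slots, with diagrams attached in the same way, and make the time slot free.

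The remaining slots are *open*. They are $\ell$, the vertices in $O$, and, in case (A), the time slot. Let $\gamma_o$ be their total weight.

When computing spans, we may substitute the prescribed functions for the attached values. The block then defines a function $\kappa$ of its open labels. We suppress $\varepsilon$ below. It changes $u$ and $w$ by $O(\varepsilon)$, and is sent to zero at the end.

For a set $S$ of factors in one block, consider $\beta e(S)-\gamma(S)$ with the open slots omitted. An attached diagram, together with its slot $v$, contributes at most $h(f_v)-1$ if $S$ uses that slot. It contributes a negative amount if $S$ meets it without using that slot.

In case (B), if $S$ uses the time slot, that slot and the graphs of $G$ with their attachments contribute at most $c(G)-\alpha<0$. Thus the total is

$$\text{at most }\gamma_o/2-w\ \text{ if }F\in S,\qquad\text{and negative if }F\notin S\text{ and }S\ne\emptyset. \tag{S.3}$$

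*Step 3: chains.* In case (B) with $O=\emptyset$, one block rooted at $\ell$ gives the required function and has cost at most $u_+$.

In the other cases, let $R\subset\mathbb R^K$ be the essential span of $\kappa$ in its $\ell$ argument. It contains all functions that the claim concerns. We construct a positive semidefinite operator $M$ with range $R$.

In case (B), join two blocks along $O$. This gives $M=\kappa\kappa^*$.

In case (A), first join two blocks along their time slot only, obtaining $H=\int\kappa\otimes\kappa\,d\lambda_s$. Then join two copies of $H$ along all node slots except the first $\ell$ slot of each. This gives $M=HH^*$. If contracting $H$ with $f$ in that slot gives zero, then $\int\langle f,\kappa(\omega,\cdot,a_O)\rangle^2d\lambda_s=0$ for all $a_O$. The converse is clear, so $M$ has range $R$.

Concatenate $L$ copies of this construction. Make one end the root and the other a reference, and make all joining slots free. The values span the range of $M^L$, which is $R$.

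There is one modification. In case (A) with $O=\emptyset$ and $\alpha<1$, append one more block at the far end and use its time slot as the reference. The span is $M^LR=R$. Both requirements in the definition of a diagram hold in all these constructions.

Let $\gamma_r\le1$ be the weight of the new reference. There is a path of at least $L$ blocks from the root to the reference whose joining slots all have weight at least $\gamma_r$. If $O\ne\emptyset$, take a path through node slots only. If $O=\emptyset$, take the whole chain and note that $\gamma_r=\min(1,\alpha)$.

For a set $S$ of factors, let $S'$ be the set of blocks whose central factor lies in $S$. Let $\gamma_\partial$ be the weight of the slots joining $S'$ to its complement. Every joining slot belongs to two blocks, so (S.3) gives

$$\beta e(S)-\gamma(S)\le-w|S'|+\tfrac12\mathbb I\{S'\text{ uses the root}\}+\tfrac{\gamma_r}2\mathbb I\{S'\text{ uses the new reference}\}-\tfrac12\gamma_\partial .$$

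If $S'$ contains the whole path, this is at most $1-wL$, which is negative for large $L$. Otherwise the last two terms have a nonpositive sum. For $S'\ne\emptyset$, the bound is then at most $u$, and at most $-w$ if the root is unused. If $S'=\emptyset$ and $S\ne\emptyset$, the left side is negative by (S.3).

The cost is therefore at most $u_+$, which proves (A) and (B).

*Step 4: general monomials.* If $c(G)\ge\alpha/2$, then (3.1) follows from (A), since the integral lies in $R_s$.

Suppose that $c(G)<\alpha/2$ and that a factor $t_{F'}[f']$ of $G$ has a capped vertex $v$. Apply (A) to $F'$ at $v$. On the resulting span,

$$h\le\{c(G)+1/2-\alpha/2\}_+<1/2.$$

Replace $f'_v$ by its orthogonal projection on that span. This leaves $G$ unchanged $\lambda_s$-almost surely, does not raise its price, and uncaps $v$. After finitely many replacements, (B) applies. Thus $h_\beta$ is stable.

*Step 5: maximality.* Let $h'$ be any stable profile and $\Gamma$ a diagram. Condition on the side information for $h'$ at all slots other than the root, and expand the factors by Lemma 2. In a nonvanishing term, the legs are balanced at every free slot. As a function of the root label, the term is a multiple of the product of the legs at the root.

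Let $S$ consist of the factors reachable from the root through positive-level legs. It can be ordered to satisfy (b) of Lemma 3, with the pinned slots initial. It also satisfies (a), since it contains either all or none of the positive-level legs at each slot.

By Lemma 3, the levels at the root sum to at most $\beta e(S)-\gamma(S)\le\mathrm{cost}_\beta(\Gamma)$. Sublevel sets of $h'$ are subspaces, so summing and averaging gives $h'\le\mathrm{cost}_\beta(\Gamma)$ on $V(\Gamma)$. Hence $h'\le h_\beta$.

*Step 6: formula (3.2).* If $\beta<\beta^\star(a,b)$, some separating diagram has cost zero. Every stable profile then vanishes on a function that separates $a$ and $b$.

Suppose that $\beta>\beta^\star(a,b)$. A diagram of cost at most $\varepsilon$ has $d(\Gamma)\ge\beta-\varepsilon$, so for small $\varepsilon$ it does not separate $a$ and $b$. Hence $h_\beta(f)=0$ implies $f(a)=f(b)$. ∎

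### S4. Proofs of Theorems 3.2(ii) and 3.3(ii)

We use the following result of Schramm and Wein (2022, Sections 2.3 and 2.5). Suppose that the $Y_e$ are conditionally independent Bernoulli variables with random means $P_e\in[p_0,p_1]\subset(0,1)$. Let $x$ be square integrable and independent of $Y$ given $P$. Then every polynomial $Q$ of degree at most $D$ satisfies

$$E(x-Q)^2\ge\mathrm{Var}(x)-\sum_{1\le|A|\le D}\frac{\mathrm{cum}(x,P_e:e\in A)^2}{\{p_0(1-p_1)\}^{|A|}},$$

where cum denotes the joint cumulant. Their statement takes $x$ to be a function of $P$; replacing $x$ by $E(x\mid P)$ gives this version. In our model, the sum is at most

$$\sum_{1\le|A|\le D}(C\rho)^{|A|}\,\mathrm{cum}(x,W_e:e\in A)^2, \tag{S.4}$$

where $A$ ranges over sets of edges with time indices.

*Conditioning.* Choose $\beta'\in(1,\beta)$ close to $\beta$. We apply (S.4) conditionally on the side information for $h_{\beta'}$.

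For Theorem 3.2(ii), choose $\beta'$ so that no critical exponent lies in $[\beta',\beta)$. By Step 6, the cells are those of $\mathcal P_{\beta-}$.

For Theorem 3.3(ii), choose $\beta'$ with $\theta'=\theta(\beta')>\delta$. Call the times between the two candidate locations the *window*. Monomials of price below $\theta'$ have the same mean under $\lambda_1$ and $\lambda_2$. In particular, $y$ has the same law under both, so the side information is independent of $x$. By density of polynomials in $y$, the two conditional laws given $y$ also agree on $\mathcal V_u$ for $u<\theta'$, almost surely. At window times we use Lemma 2 with the average law.

*Nonzero cumulants.* Suppose that the cumulant for $A$ is nonzero, and let $m=|A|$. Apply the law of total cumulance (Brillinger, 1969), conditioning on $(z,\omega,\tau)$. It writes the cumulant as a sum over partitions of $A$ into groups. Each summand is the joint cumulant of $x$ and the conditional cumulants of the groups.

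The conditional cumulant of a group vanishes unless the group is a connected graph in one snapshot. In that case it is a linear combination of products $\prod t_F$, over partitions of its edges into connected graphs. Expand these by Lemma 2. By multilinearity, there is a nonzero joint cumulant of $x$ and one product of elementary terms for each group. Fix such a choice.

In the community problem, declare nodes 1 and 2 initial. In the change-point problem, declare a window time initial if its levels sum to at least $\theta'$. At any other window time, no subproduct of its legs has a mean that depends on $x$. We may therefore replace that $\omega_t$ by an independent draw from $\mu$ without changing the cumulant.

The noninitial variables are now mutually independent, and independent of $x$ and the initial variables together. Their legs are balanced. Otherwise every moment containing a certain group would vanish, and so would the cumulant.

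Every group is connected to an initial variable through positive-level legs. Otherwise the arguments of the cumulant would split into two independent families.

Order the groups along these connections. Within a group, begin with a term that has a positive-level leg at an old variable. Add the remaining terms so that each shares a node with an earlier term of the group. Lemma 3 applies and gives

$$v+\alpha r'+\delta r\le\beta'm. \tag{S.5}$$

Here $v$ counts noninitial nodes, $r'$ counts noninitial times, and $r$ counts initial times. The last term is absent in the community problem.

*Summation.* Up to renaming, there are at most $(Cm)^{3m}$ patterns of $m$ edges with the initial variables marked. Each has at most $n^vT^{r'}n^{\delta r}$ realizations. By (S.5), at most $(Cm)^{3m}n^{\beta'm}$ sets of size $m$ have a nonzero cumulant.

The moment formula for cumulants bounds each one by $(m+1)^{2(m+1)}\le(2m)^{4m}$. Hence (S.4) is at most

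$$\sum_{m=1}^D\big(CD^{11}n^{-(\beta-\beta')}\big)^m .$$

For $D\le n^c$, with $c>0$ small enough, this is at most $n^{-c}$ for large $n$. Averaging over the side information proves both statements. ∎

### S5. Proof of Theorem 3.3(i)

Assume that $\theta=\theta(\beta)<\alpha$, since otherwise the statement is trivial. Fix $c_1$ with $\theta<c_1<\min(\alpha,\theta+\varepsilon)$. Take a monomial $G$ with $c(G)<c_1$ whose means in the two segments differ.

We can remove its capped vertices. If $v$ is capped, the difference of means equals $\langle f_v,k\rangle$, where $k$ is a difference of two integrals of the form in (3.1). Stability gives

$$h_\beta(k)\le\{c(G)+1/2-\alpha\}_+<1/2.$$

Replace $f_v$ by $k$. The difference of means becomes $\|k\|^2>0$, and the price does not rise.

Put the graphs of $G$ on a common pinned time slot, which now serves as the root. Attach diagrams at their vertices as in Step 2. By multilinearity, the attachments can be chosen so that the difference of means is nonzero with positive probability over the references. As in that step, $\beta e(S)-\gamma(S)\le c_1$ for every $S$, and it is negative for nonempty $S$ that avoid the root.

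Take the free and reference times from one half of each end segment, called the training snapshots. Use $\lceil\log n\rceil$ disjoint reference tuples. For each tuple, let $N_t$ be the count rooted at a nontraining time $t$.

Condition on $z$ and on the training snapshots with their global effects. The $N_t$ are then independent, and identically distributed within each segment, with means $m_1$ and $m_2$. In Lemma 1, a term $Z_S$ that uses the root has conditional mean zero. The other terms with $S\neq\emptyset$ are polynomially small.

Lemma 1 and Markov's inequality give the following with probability tending to one. For all tuples, the conditional variances are at most $n^{c_1}\log^2n$. For some tuple, $|m_1-m_2|\ge\eta$, where $\eta>0$ is a constant.

Since $c_1<\alpha$, the unused halves of the end segments give estimates $\hat m_1,\hat m_2$ that are uniformly consistent over the tuples. Choose the tuple with the largest $|\hat m_1-\hat m_2|$. Let $\hat\tau$ maximize, over admissible $r$,

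$$\mathrm{sign}(\hat m_1-\hat m_2)\sum_{t_0T<t\le r}\Big(N_t-\frac{\hat m_1+\hat m_2}{2}\Big).$$

With probability tending to one, the summands have conditional means at least $\eta/4$ up to $\tau$, and at most $-\eta/4$ afterwards. By the Hájek–Rényi inequality, the conditional probability that $|\hat\tau-\tau|\ge j$ is at most $Cn^{c_1}\log^2n/j$. Take $j=n^{\theta+\varepsilon}$. ∎

### S6. Verification of the examples

Put $\sigma=\beta-1$. The expression inside the positive part in (3.1) is at least

$$\sigma e(F)-\alpha+\sum_{v\ne\ell}h(f_v)+c(G),$$

with equality for trees. Call a profile *flat* if it equals some $\eta\in[0,1/2]$ on all nonconstant functions. With two types, every profile is flat. A small positive $\eta$ is stable when $\sigma>\alpha$, so $\beta^\star\le1+\alpha$ always.

*Row 1.* Let $h$ be stable and $h(f_0)=0$. Let $R$ be the essential span of $D(\omega)=t_{\rm edge}[f_0](\omega,\cdot)$ under $\lambda_s$. The map $Mf=\int D\langle D,f\rangle\,d\lambda_s$ sends $R$ onto $R$. By (3.1),

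$$h(Mf)\le\max\{0,\ \sigma-\alpha,\ 2\sigma-1-\alpha+h(f)\}.$$

Thus $h$ vanishes on $R$ if $\sigma<\min\{\alpha,(1+\alpha)/2\}$. With $f_0=1$, the space $R$ contains the community indicators.

Conversely, let $(1+\alpha)/2<\sigma\le\alpha$. A nonzero integral in (3.1) needs at least two edges in $F$ and $G$ together. The right side is then at least $2\sigma-1-\alpha>0$, so a small positive $\eta$ is stable.

Below the threshold, $h_\beta\equiv0$. A single edge has mean zero, and any monomial with at least two edges has price at least $2(\sigma-1)_+$. The square of an edge term, between two types that are together in only one segment, attains this price and has different means. This gives $\theta$.

*Rows 2 and 3.* Let $\varphi(a)=a$. Take $F$ to be an edge carrying $\varphi$, and $G=t_{\rm edge}[\varphi,\varphi]$. Then

$$\eta\le\{\sigma-\alpha+\eta+(\sigma-1+2\eta)_+\}_+ . \tag{S.6}$$

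This forces $\eta=0$ when $2\sigma<\alpha$. In row 3, taking $G=(g/2)^{k-1}$ also forces $\eta=0$ when $\sigma+(k-1)(\sigma-1)_+<\alpha$.

For the converse, take $\eta=1/2$. Expand the product over all $e$ edges of $F$ and $G$. In a given term, let $A$ be the set of edges contributing $aa'$.

A nonconstant term requires $\ell$ to have odd degree in $A$. Every other vertex of odd degree in $A$ must carry a nonconstant function. Therefore, summing over the vertices of $F$ and $G$,

$$\sum_{v\ne\ell}\{1-h(f_v)\}\le|A|+2(e-|A|)-\tfrac12 .$$

The right side of (3.1) is then at least $\sigma|A|+(\sigma-1)(e-|A|)-\alpha+1/2$.

In row 2, a nonzero term has $|A|=e\ge2$. In row 3, it has $|A|\ge2$, or $|A|=1$ and $e\ge k$. In row 3 we need only consider $\sigma\le\alpha$, and then $\sigma>1$ above the stated threshold. In both rows, the bound is therefore at least $1/2$ above the threshold.

*Row 4.* A nonconstant integral requires degree at least $k$ at $\ell$ and at least two elsewhere. The number of other vertices then lies between $k$ and $e(F)-k/2$. The right side of (3.1) is at least $3k\sigma/2+k/2-\alpha$, and a small positive $\eta$ is stable if this is positive. Otherwise, $k/2$ triangles sharing $\ell$, with constant functions, force $\eta=0$.

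*Row 5.* A single edge gives a constant integral, and larger graphs have right side at least $2\sigma-\alpha$. The two-star centered at $\ell$ gives $\eta\le(2\sigma-\alpha)_+$.

*Row 6.* The two-star again gives $\eta\le(2\sigma-\alpha)_+$. Together with (S.6), this forces $\eta=0$ when $\sigma<\alpha$ and $2\sigma-\alpha<1/3$.

Conversely, let $2\sigma-\alpha\ge1/3$ and $\eta=1/3$. Only a single edge $F$ could violate (3.1). A nonconstant integral then needs a nonconstant function on that edge, and a factor $t_{F'}[f']$ of $G$ that depends on $\xi$. It suffices to show that this factor has price at least $\sigma-1/3$.

This is clear if $F'$ has a cycle. If $F'$ is a tree, take a nonzero term with $A\ne\emptyset$, and two leaves of one component of $A$. Each leaf carries a nonconstant function or meets at least two edges outside $A$. No such edge is shared by the two leaves. The price is thus at least $\sigma-1+2\min(1/3,2\sigma)=\sigma-1/3$.

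*Switching schemes.* If $Ea^1=Ea^2=0$, the argument for row 2 applies in each segment. Beyond the threshold, $h_\beta$ is flat with $\eta=1/2$. By the replacement argument in Section S5, $\theta<\alpha$ would give a monomial with constant vertex functions and different means in the two segments. None exists, because $a^1$ and $a^2$ have the same law.

If $Ea^2\ne0$ and $Ea^1a^2\ne0$, apply the argument for row 1 with $f_0=1$ in segment 2, and then with $f_0=a^2$ in segment 1. This gives $h(a^2)=h(a^1)=0$. The converse for row 1 applies unchanged. ∎

## References

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis*, 11.

Bahadur, R. R. (1961). A representation of the joint distribution of responses to n dichotomous items. In *Studies in Item Analysis and Prediction*.

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S., and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. In *Advances in Neural Information Processing Systems*.

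Bangachev, K. and Bresler, G. (2025). Graph quasirandomness for hypothesis testing of stochastic block models. Preprint.

Bhattacharjee, M., Banerjee, M., and Michailidis, G. (2020). Change point estimation in a dynamic stochastic block model. *Journal of Machine Learning Research*, 21.

Bollobás, B. (1981). Threshold functions for small subgraphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 90.

Brillinger, D. R. (1969). The calculation of cumulants via conditioning. *Annals of the Institute of Statistical Mathematics*, 21.

Damian, A., Lee, J. D., and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. *arXiv:2506.05500*.

Ding, J., Hopkins, S. B., and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. *arXiv:2008.13735*.

Gong, S., Huang, D., and Li, Z. (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. *arXiv:2602.08173*.

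Hoover, D. N. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: Community detection and related problems. In *IEEE Symposium on Foundations of Computer Science*.

Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *Journal of the American Statistical Association*, 118.

Lei, J., Zhang, A. R., and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *The Annals of Statistics*, 52.

Li, D., Yuan, Y., Zhang, X., and Qu, A. Joint modeling of change-point identification and dependent dynamic community detection. *Statistica Sinica*, doi:10.5705/ss.202021.0182.

Li, Z. (2026). Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps. *arXiv:2604.17410*.

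Montanari, A. and Wein, A. S. (2025). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probability Theory and Related Fields*, 191.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics*, 50. Section numbers refer to *arXiv:2008.02269*.

Wang, D., Yu, Y., and Rinaldo, A. (2021). Optimal change point detection and localization in sparse dynamic networks. *The Annals of Statistics*, 49.

Yu, X., Zadik, I., and Zhang, P. (2024). Counting stars is constant-degree optimal for detecting any planted subgraph. In *Conference on Learning Theory*.

Yuan, Y. and Qu, A. (2021). Community detection with dependent connectivity. *The Annals of Statistics*, 49.
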